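# Tail thresholds for the consistency of likelihood maxima in convex transformation models, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (1985) proved consistency of approximate maximum likelihood estimators (AMLEs) by mixing a competing distribution with the true one, on the scale of distribution functions in one application and of cumulative hazards in another. We ask on which other scales the method works. A scale is given by a link density $g$ on $\mathbb R^d$, said to have order $\nu$ if $g^{-1/(\nu+d)}$ is convex. In correctly specified convex models, Wang's information inequality holds for $\nu\ge1$. Under a Glivenko–Cantelli condition, all AMLEs are strongly consistent for $\nu>0$, and all stationary points of the likelihood are strongly consistent for $\nu>1$. None of these three ranges can be enlarged. The results apply to convex-ordered families and to censored data. For linear regression with error density $g$, Lipschitz $\log g$ and an arbitrary random design, we bound the Hellinger error of all stationary points. The bound is parametric up to logarithms for $\nu\ge2$. For $1<\nu<2$ it contains a slower term, which is attained by local maxima under Student errors.

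*Key words and phrases.* Maximum likelihood, local maximum, information inequality, convex measure, generalized failure rate, Student regression.

## 1. Introduction

The consistency proofs of Wald (1949) and Perlman (1972) compare the likelihood at $\theta$ with that at the true value $\theta_0$. Wang (1985) replaced $\theta_0$ by a point $\theta_t=(1-t)\theta_0+t\theta$, which removes an integrability condition. Her method requires the information inequality

$$E_0\log(f_\theta/f_{\theta_t})<0,\qquad 0\le t<1. \tag{1.1}$$

She proved it twice: for mixtures of densities in her Lemma 4.4, and for mixtures of failure rates in her Lemma 4.7. The first case was developed by Pfanzagl (1988) and van de Geer (1993). Chafaï and Concordet (2007) gave a general theorem in which an inequality like (1.1) is a hypothesis.

The two lemmas have a common form. Write a distribution function as $F=G\circ T$, with $G$ fixed, and mix the transformations $T$. Uniform $G$ gives the first lemma and exponential $G$ the second. Which other $G$ can be used?

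If $G$ has a log-concave density, the log likelihood is concave in $T$ and (1.1) follows at once. This is the setting of Pratt (1981) and of Hothorn, Möst and Bühlmann (2018). We show that concavity is far from necessary. We grade links by an order $\nu$, which for a Student density is the number of degrees of freedom, and find four thresholds.

| Conclusion | Holds for | Counterexample for |
|---|---|---|
| All AMLEs are strongly consistent | $\nu>0$ | $\nu=0$ |
| Inequality (1.1) | $\nu\ge1$ | each $0<\nu<1$ |
| All stationary points are strongly consistent | $\nu>1$ | $\nu=1$ |
| In regression, all stationary points have the parametric rate up to logarithms | $\nu\ge2$ | each $1<\nu<2$ |

All models are convex and correctly specified. The first and third lines assume a Glivenko–Cantelli condition, and the fourth assumes that the log error density is Lipschitz. Sharpness refers to the scale of orders; we do not claim that every link of lower order fails.

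The links are the convex measures of Borell (1975). The convexity used in Lemma 2.1 is the elementary step behind Borell's inequality and behind displacement convexity; see McCann (1997) and Ohta (2016). Convexity of entropy along transports to the reference measure alone is studied, for other purposes, in arXiv:2612.50879. The failure at $\nu=1$ is due on the line to Reeds (1985), who counted the false maxima of the Cauchy likelihood.

Earlier results on nonconcave likelihoods of this kind restrict the region searched. Slud and Vonta (2004) treat transformation models in a neighborhood of the truth. In robust regression, Loh (2017) works in a local region, and Mei, Bai and Montanari (2018) prove uniqueness of the local optimum in a bounded ball for sub-Gaussian designs. We do not obtain uniqueness, but our bound holds on the whole parameter space and for every design distribution.

Section 2 treats (1.1), and Section 3 treats consistency. Section 4 gives nonparametric applications. Section 5 gives the rates in regression.

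## 2. The information inequality

DEFINITION 2.1. Let $\nu\ge0$ and $\beta=\nu+d$. A bounded probability density $g$ on $\mathbb R^d$ is a *link of order $\nu$* if
$$W=(g/\sup g)^{-1/\beta}:\mathbb R^d\to[1,\infty]$$
is convex.

A link of order $\nu$ has every smaller order, and a log-concave density has every order. The Student density $g\propto(1+|z|^2)^{-\beta/2}$ has order $\nu$. Throughout, $Z$ has density $g$, and $c,C$ are positive constants depending only on $g$ and $\nu$.

The sublevel sets of $W$ are convex and have finite volume, so $W(z)\ge c(1+|z|)$. Hence, for $\nu>0$,

$$P\{W(Z)>R\}\le C\int\max(R,c|z|)^{-\beta}\,dz\le CR^{-\nu}. \tag{2.1}$$

DEFINITION 2.2. A *convex transformation model* with link $g$ is a family of probability densities
$$f_\theta(x)=a_\theta(x)^d\,g(T_\theta(x)),$$
with respect to a $\sigma$-finite measure, indexed by a convex set $\Theta$. We require that $T_\theta(x)\in\mathbb R^d$ be affine in $\theta$, that $a_\theta(x)\in[0,\infty)$ be concave in $\theta$, and that $W(T_\theta(X))$ be stochastically at most $W(Z)$ when $X$ has density $f_\theta$.

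The basic example is $F_\theta=G\circ T_\theta$ on the line, with $a_\theta=T_\theta'$. In $\mathbb R^d$ one may take bi-Lipschitz bijections $T_\theta$ with positive definite symmetric Jacobians, and $a_\theta=(\det\nabla T_\theta)^{1/d}$. In both cases $T_\theta(X)$ has density $g$.

Let $P_0$ and $f_0$ correspond to $\theta_0\in\Theta$. Put
$$L_\theta=f_\theta/f_0,\qquad W_0=W(T_{\theta_0}),\qquad h^2(\theta)=1-E_0L_\theta^{1/2},$$
so that $h$ is the Hellinger distance to the truth. A log ratio with numerator zero is taken to be $-\infty$.

LEMMA 2.1. *Let $\nu>0$ and $0<t<1$. Wherever $f_0$ and $f_\theta$ are positive,*

$$\frac{f_\theta}{f_{\theta_t}}\le\min\Big\{\big[t+(1-t)L_\theta^{1/\nu}\big]^\nu,\ \ t^{-d}\big[t+(1-t)W_0\big]^\beta\Big\}, \tag{2.2}$$

$$\liminf_{t\uparrow1}\frac{\log(f_{\theta_t}/f_\theta)}{1-t}\ge\nu-\min\{\nu L_\theta^{1/\nu},\ \beta W_0\}. \tag{2.3}$$

PROOF. Up to a constant factor, $f_\theta^{-1/\nu}=a(w/a)^{\beta/\nu}$, where $a=a_\theta$ and $w=W(T_\theta)$. This function of $(w,a)$ is convex, increasing in $w$ and decreasing in $a$. Therefore
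$$f_{\theta_t}^{-1/\nu}\le(1-t)f_0^{-1/\nu}+tf_\theta^{-1/\nu},$$
which is the first bound in (2.2). The second follows from $a_{\theta_t}\ge ta_\theta$ and $W(T_{\theta_t})\le tw+(1-t)W_0$, since $w\ge1$. Taking logarithms and letting $t\uparrow1$ gives (2.3). □

THEOREM 2.1. *In a convex transformation model with a link of order $\nu\ge1$, inequality (1.1) holds whenever $P_\theta\ne P_0$.*

PROOF. The link has order 1, so $f_\theta/f_{\theta_t}\le t+(1-t)L_\theta$; this is trivial for $t=0$. Since $E_0L_\theta\le1$, Jensen's inequality gives $E_0\log[t+(1-t)L_\theta]\le0$. Equality would force $L_\theta=1$ almost surely. □

REMARK. Suppose that $T_{\theta_0}$ is the identity and that $T_\theta$ is a diffeomorphism and the gradient of a convex function. Then $E_0\log(f_0/f_{\theta_t})$ is the entropy, relative to $g$, of the law of $T_{\theta_t}(Z)$. Thus relative entropy is nondecreasing along such displacement interpolations from any link of order 1, including the Cauchy density.

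THEOREM 2.2. *Let $d\ge1$, and let $g$ be the Student link with $0<\nu<1$. There is a convex transformation model with $\Theta=[0,1]$, $\theta_0=0$ and $P_1\ne P_0$ such that $E_0\log(f_1/f_t)>0$ for all $t<1$ near 1. With probability one, $\theta=1$ is a strict local maximum of the likelihood for all large sample sizes.*

PROOF. We compress a large, distant ball into a ball of radius one. For $\rho\ge1$ put $v=x-33\rho e_1$, $r=|v|$, and
$$S(x)=2e_1+\tau(r)\frac vr,\qquad \tau(r)=\begin{cases}r/\rho,&r\le\rho,\\ r-\rho+1,&r>\rho.\end{cases}$$
The Jacobian of $S$ is symmetric, with eigenvalues $\tau'(r)$ and $\tau(r)/r$ in $[1/\rho,1]$, and $S(x)-x$ is bounded. Let $T_\theta(x)=(1-\theta)x+\theta S(x)$. Then $f_0=g$, and $\partial_\theta\log f_\theta(x)$ is bounded and continuous in $\theta$. At $\theta=1$ it equals
$$s(x)=\frac{\beta\,S\cdot(x-S)}{1+|S|^2}+d-\operatorname{tr}(\nabla S)^{-1}.$$

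On the ball $r\le\rho$ we have $S\cdot e_1\ge1$ and $|S|\le3$, so $S\cdot x\ge30\rho$. Hence $s\ge3\beta\rho-\beta-d\rho\ge\beta\rho$. The ball has $P_0$-probability between $c\rho^{-\nu}$ and $C\rho^{-\nu}$.

Off the ball we have $|x|\le34r$ and $\tau\le2(1+|S|)$, so $s\ge-Cr/\tau$. For $r\ge2\rho$, $r/\tau\le2$. On the shell $\rho<r<2\rho$ we have $g\le C\rho^{-\beta}$, and the Lebesgue integral of $r/\tau$ is at most $C\rho^d\log(1+\rho)$. Altogether,
$$E_0s\ge c\rho^{1-\nu}-C-C\rho^{-\nu}\log(1+\rho),$$
which is positive for large $\rho$. Dominated convergence and the strong law give the two assertions. Finally, $P_1\ne P_0$ for large $\rho$, because the $P_1$-probability of the ball is positive and does not depend on $\rho$. □

## 3. Consistency of global and local maxima

Let $X_1,X_2,\ldots$ be i.i.d. with law $P_0$, and let $\mathbb P_n$ be the empirical measure. Put $\ell_n(\theta)=\mathbb P_n\log f_\theta$. When $\ell_n(\theta)>-\infty$, define
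$$D_n(\theta,\eta)=\liminf_{s\downarrow0}s^{-1}\big[\ell_n((1-s)\theta+s\eta)-\ell_n(\theta)\big].$$

DEFINITION 3.1. A sequence $\hat\theta_n$ is an *AMLE* if $\sup_\Theta\ell_n-\ell_n(\hat\theta_n)\to0$ almost surely. A point $\theta$ is *stationary* if $\ell_n(\theta)>-\infty$ and $D_n(\theta,\eta)\le0$ for all $\eta\in\Theta$. A sequence is *approximately stationary* if, almost surely, $\ell_n(\hat\theta_n)>-\infty$ eventually and $\sup_\eta D_n(\hat\theta_n,\eta)\to0$. A sequence is *strongly consistent* if $h(\hat\theta_n)\to0$ almost surely.

These AMLEs include Wang's. Stationary points include all local maxima with positive likelihood and all roots of the likelihood equations. Estimators need not be measurable.

ASSUMPTION 1. For every continuous $\phi:[0,\infty]\to\mathbb R$,
$$\sup_\Theta|(\mathbb P_n-P_0)\phi(L_\theta)|\to0\quad\text{almost surely.}$$

This replaces Wang's topological assumptions and imposes no integrability. By Wald's covering argument, it holds if $f_\theta(x)$ extends continuously in $\theta$ to a compact metric space containing $\Theta$. In particular, it holds in Theorem 2.2.

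THEOREM 3.1. *In a convex transformation model with a link of order $\nu>0$, Assumption 1 implies that every AMLE is strongly consistent.*

PROOF. We may assume $\nu\le2$. Fix $\varepsilon>0$, and choose $t\in(0,1)$ with $2t^{\nu/2}\le\varepsilon/2$. The function $B=d\log(1/t)+\beta\log W_0$ is integrable by (2.1). Choose $K$ with $E_0(B-K)_+\le\varepsilon/2$. By (2.2),
$$\log(f_\theta/f_{\theta_t})\le\phi(L_\theta)+(B-K)_+,\qquad \phi(y)=\min\{\nu\log(t+y^{1/\nu}),K\}.$$
Since $\nu\le2$, we have $\phi(y)\le2\log(t^{\nu/2}+y^{1/2})\le2(t^{\nu/2}+y^{1/2}-1)$. Thus $E_0\phi(L_\theta)\le\varepsilon/2-2h^2(\theta)$. Assumption 1 and the strong law give
$$\limsup_n\ \sup_{h^2(\theta)\ge\varepsilon}\ \mathbb P_n\log(f_\theta/f_{\theta_t})\le-\varepsilon\quad\text{almost surely.}$$
Hence an AMLE eventually has $h^2<\varepsilon$. □

THEOREM 3.2. *Let the link have order $\nu>1$, let Assumption 1 hold, and put $c_\nu=2\min(1,\nu-1)$. With probability one,*
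$$\liminf_n\ \inf_{\theta:\ \ell_n(\theta)>-\infty}\big\{D_n(\theta,\theta_0)-c_\nu h^2(\theta)\big\}\ge0 .$$
*In particular, every approximately stationary sequence is strongly consistent.*

PROOF. By (2.3),

$$D_n(\theta,\theta_0)\ge\nu-\mathbb P_n\min\{\nu L_\theta^{1/\nu},\beta W_0\}. \tag{3.1}$$

Hölder's inequality and $E_0L_\theta\le1$ give $E_0L_\theta^{1/\nu}\le(1-h^2)^{c_\nu/\nu}$. Since $c_\nu\le\nu$, it follows that

$$\nu-\nu E_0L_\theta^{1/\nu}\ge c_\nu h^2(\theta). \tag{3.2}$$

The minimum in (3.1) is at most $\min\{\nu L_\theta^{1/\nu},K\}+(\beta W_0-K)_+$. Apply Assumption 1 to the first term and the strong law to the second. Then let $K\to\infty$, using $E_0W_0<\infty$, which follows from (2.1). □

We next show that neither theorem extends to the endpoint of its range.

LEMMA 3.1. *Let $g$ be the Student link with $\nu\ge1$. Let $k\ge1$ and $1\le m\le4k$, and let $Z_1,\ldots,Z_m$ be i.i.d. with density $g$. On a permutation-invariant event of probability at least $cmk^{-\nu}$, the function $\sum_i\log g(Z_i-\theta)$ has a local maximum with $|\theta|>k$.*

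PROOF. Let $A_j$ be the event that $|Z_j|>24k+1$ and $|Z_i|\le12k$ for $i\ne j$. These events are disjoint, and each has probability at least $ck^{-\nu}$ because $\nu\ge1$.

On $A_j$, consider the unit ball centered at $Z_j$. Since $|\nabla\log g(z)|\le\beta/|z|$, the terms with $i\ne j$ have total gradient at most $\beta/3$ there. The $j$th term falls by $(\beta/2)\log2>\beta/3$ from the center to the boundary. The maximum over the ball is therefore interior. □

THEOREM 3.3. (i) *The Cauchy location model in $\mathbb R^d$, which has $\nu=1$, satisfies Assumption 1 and has a sequence of local maxima that is almost surely inconsistent.*

(ii) *There is a convex transformation model on the line, with a link of order 0 and satisfying Assumption 1, in which the MLE exists and every AMLE is almost surely inconsistent.*

PROOF. (i) Assumption 1 follows by one-point compactification. Take $\theta_0=0$ and $m=k=n$ in Lemma 3.1. The event of the lemma occurs infinitely often with positive probability, and so with probability one by the Hewitt–Savage law. Also $h(\theta)\to1$ as $|\theta|\to\infty$.

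(ii) Let $g(z)=1/(z\log^2z)$ on $[e,\infty)$, so that $1/g$ is convex. Put $\psi(x)=\exp\sqrt{\log x}$. Let $\theta=(\alpha,b_2,b_3,\ldots)$, where $0\le\alpha\le1$, $b_k\ge0$ and $\sum b_k\le1$. For $x\ge e$ define
$$T_\theta(x)=(1-\alpha)x+\alpha\psi(x)+\int_e^xb_{\lfloor s\rfloor}\,ds .$$
The set $\Theta$ is compact in the product topology, and $f_\theta=T_\theta'g(T_\theta)$ is continuous in $\theta$. Hence Assumption 1 holds and the MLE exists. Take $\theta_0=0$.

If $\alpha\le1/2$, then $T_\theta\ge\max(e,x/2)$ and $T_\theta'\le2$, so $L_\theta\le C$.

If $\alpha=1$ and $b_k=1$, then $\psi\le T_\theta\le\psi+1$, so $g(T_\theta)\ge cg(\psi)$. Since $\psi'g(\psi)/g=\frac12\sqrt{\log x}$, we have $L_\theta\ge c$ everywhere. On $[k,k+1)$ we have $T_\theta'\ge1$, and so $L_\theta\ge cx/\psi(x)$. Choosing $k=\lfloor X_n\rfloor$ gives
$$\sup\ell_n-\ell_n(\theta_0)\ge\log c+n^{-1}\big(\log X_n-\sqrt{\log X_n}\big).$$
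Because $E_0\log X_1=\infty$, the right side has upper limit $+\infty$ almost surely. Every AMLE therefore has $\alpha>1/2$ infinitely often.

For a fixed large $x_0$, all such parameters satisfy $T_\theta(x_0)\le\frac12(x_0+\psi(x_0))+1<x_0$. Their distribution functions at $x_0$ stay away from the true value, so $h(\theta)$ stays away from zero. □

## 4. Applications to nonparametric families

**4.1. Convex-ordered families.** Let $G$ be the distribution function of a link on the line, and let $I$ be an open interval, possibly $\mathbb R$. Consider $F=G\circ T$, where $T:I\to\mathbb R$ is nondecreasing and tends, at the ends of $I$, to the ends of the support of $G$. The right derivative $T'$ is the generalized failure rate of Barlow and van Zwet (1970). Fix $M<\infty$, and let $\Theta$ be one of the following convex sets of such maps:

(a) the convex maps with $T'\le M$;

(b) the concave maps with $T'\le M$;

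(c) all concave maps, provided that $g$ is nonincreasing on its support.

THEOREM 4.1. *In each of these families, every AMLE is strongly consistent if the link has order $\nu>0$. Every approximately stationary sequence is strongly consistent if $\nu>1$.*

PROOF. Call a class of nonnegative functions *bracketed* if, for each $\delta>0$, it is covered by finitely many measurable brackets $[l,u]$ with
$$P_0\{\arctan u-\arctan l>\delta\}<\delta.$$
Classes of monotone functions are bracketed, as are uniformly bounded classes of uniformly bounded variation. By uniform continuity on $[0,\infty]$, the property is preserved by sums and by multiplication by a fixed finite nonnegative function. If $\{f_\theta\}$ is bracketed, then so is $\{L_\theta\}$, and the strong law gives Assumption 1.

In cases (a) and (b), $f_\theta=T'g(T)$ is the product of a bounded monotone function and a bounded unimodal function. In case (c) it is monotone. Theorems 3.1 and 3.2 now apply. □

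REMARK. Case (c) with uniform or exponential $G$ gives Wang's concave and decreasing failure rate families. Case (a) with exponential $G$ and $I=\mathbb R$ gives bounded increasing failure rates with no lower bound on the support, a case left aside in the remarks closing her Section 4. The link $G(z)=z/(1+z)$ has order 1 and gives distributions with monotone odds rate. Student links with $I=\mathbb R$ give two-sided families with heavy tails.

**4.2. Censored data.** As in Wang's Section 5, suppose that only the minimum of a lifetime and an independent censoring time is seen, with no indicator of which it is. The censoring time exceeds $\inf I$, and has known distribution function $U$ and density $u$. Take the generalized Pareto link
$$1-G(z)=(1+\kappa z)_+^{-1/\kappa},\qquad z\ge0,\quad \kappa\ge-1.$$
The values $\kappa=-1$ and $\kappa=0$ give the uniform and exponential links.

THEOREM 4.2. *For these links and each of the families (a)–(c), every AMLE based on the censored data satisfies*
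$$\sup_{x\le b}|\hat F_n(x)-F_0(x)|\to0\quad\text{almost surely, whenever }U(b)<1.$$
*If $\kappa<1$, the same holds for every approximately stationary sequence.*

PROOF. The link has order $1/\kappa$ if $\kappa>0$, and is log-concave otherwise. Since $1-G(z)=(1+\kappa z)g(z)$ on the support, the observed density is
$$(1-U)f+u(1-F)=g(T)\big\{(1-U)T'+u(1+\kappa T)\big\}.$$
The factor in braces is nonnegative and affine in $T$. Censoring can only decrease $W(T(X))$, because $W$ is nondecreasing on $[0,\infty)$. Thus Definition 2.2 holds. The left side shows that the observed densities form a bracketed class. Theorems 3.1 and 3.2 give Hellinger convergence of the observed law, and hence uniform convergence of $(1-\hat F_n)(1-U)$. □

## 5. Application to regression

Let $X=(V,Y)$ with $Y=\theta_0'V+Z$. Here $V\in\mathbb R^p$ has an arbitrary distribution and is independent of $Z$, and $\Theta\subset\mathbb R^p$ is convex. This is a convex transformation model with $d=1$, $T_\theta=y-\theta'v$ and $a_\theta=1$. For $1\le p\le n$, put

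$$r_0=\min\Big\{\Big(\frac pn\Big)^{\nu-1},\ \frac{p^{1/(\nu-1)}}n\Big\},\qquad r=\begin{cases}r_0+(p/n)\log(en/p),&1<\nu<2,\\ (p/n)\log^3(en/p),&\nu=2,\\ (p/n)\log(en/p),&\nu>2.\end{cases}$$

THEOREM 5.1. *Let $g$ have order $\nu>1$, and let $\log g$ be Lipschitz on $\mathbb R$. For every design distribution and every $A\ge1$,*
$$P\{\text{some stationary point has }h^2>Ar\}\le CA^{-(\nu-1)/(2\nu)}.$$

THEOREM 5.2. *Let $g$ be the Student link with $1<\nu<2$, and let $\Theta=\mathbb R^p$. For all $1\le p\le n$ there is a design distribution under which, with probability at least $c$, some local maximum has $h^2\ge cr_0$.*

For $1<\nu<2$ and $p\asymp n^\gamma$ with $0<\gamma<1$, the two bounds have the same order. That order exceeds $p/n$ by a power of $n$.

The upper bound depends on counting the outliers that a linear form can reach while staying small at most design points. The following lemma does this. Its first part is akin to the bounds on heavy coordinates in Clarkson, Wang and Woodruff (2019).

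LEMMA 5.1. *For $q>0$, let $\mathscr U$ be the set of linear forms $u$ with $E\min\{u(V)^2,1\}\le q$. Draw independent copies $V_i$ of $V$, their number being independent of them and having mean at most $N>0$. Put $\pi=\min(1,pq)$ and $\Lambda=\log(e+N\pi^2/(pq))$. Then*
$$M:=E\sup_{u\in\mathscr U}\#\{i:|u(V_i)|>2\}\le C\min\big\{N\pi,\ Nq+\sqrt{Npq\Lambda}\big\}.$$

PROOF. We may replace $\mathscr U$ by a countable dense subset, so that all choices below are measurable. Let $O$ be the set of $v$ such that $|u_v(v)|>2$ for some $u_v\in\mathscr U$. Put $\pi_0=P(V\in O)$ and $m=\lfloor\pi_0/(2q)\rfloor$.

If $m\ge1$, draw $v_1,\ldots,v_m$ independently from the law of $V$ given $O$. The expectation of $\sum_{a\ne b}\min\{u_{v_a}(v_b)^2,1\}$ is at most $m^2q/\pi_0\le m/2$. For some realization, therefore, $m'\ge m/2$ indices $a$ satisfy $\sum_{b\ne a}u_{v_a}(v_b)^2<1$.

On these indices, the matrix with entries $u_{v_a}(v_b)/u_{v_a}(v_a)$ has rank at most $p$, trace $m'$, and squared Frobenius norm at most $2m'$. The squared trace is at most the rank times the squared Frobenius norm, so $m'\le2p$. Hence $m\le4p$ and $\pi_0\le10\pi$. This proves the first bound.

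For the second, suppose first that there are exactly $N$ points. Take $J$ independent samples $(V_{ai})_{i\le N}$, $a\le J$, and let $u_a\in\mathscr U$ maximize the count in sample $a$. With independent random signs $\epsilon_a$, form $w=\sum_a\epsilon_au_a$. For real $x_a$, Chebyshev's inequality gives
$$P\Big\{\Big|\sum\epsilon_ax_a\Big|>1\Big\}\le\sum\min(x_a^2,1).$$
It follows that $|(w-\epsilon_au_a)(V_{ai})|>1$ with probability at most $Jq$. Likewise $|w(V'_{ai})|>1$ with probability at most $Jq$, where the $V'_{ai}$ are fresh copies of $V$.

Put $O_w=O\cap\{|w|>1\}$. If $|u_a(V_{ai})|>2$, then either $V_{ai}\in O_w$ or $|(w-\epsilon_au_a)(V_{ai})|>1$. Therefore
$$JM\le4NJ^2q+E\sup_w\sum_{a,i}\big[1_{O_w}(V_{ai})-3\cdot1_{O_w}(V'_{ai})\big],$$
where the supremum is now over all linear forms.

Interchange each pair $V_{ai},V'_{ai}$ independently with probability $1/2$. For fixed $w$, the exponential of half of each summand has conditional mean at most 1, because $e^{1/2}+e^{-3/2}<2$. So the conditional mean of the supremum is at most twice the logarithm of the number of traces of the sets $O_w$ on the points. If $m_0$ of the points lie in $O$, Sauer's lemma bounds this number by $[e(1+m_0/p)]^{2p}$. Since $Em_0\le20NJ\pi$, Jensen's inequality yields
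$$M\le4NJq+\frac{4p}J\log\Big(e+\frac{60NJ\pi}p\Big).$$
The right side is increasing and concave in $N$, so the bound extends to a random number of points. Its second term decreases in $J$. Taking $J=\lceil\sqrt{p\Lambda/(Nq)}\rceil$ gives the second bound. □

PROOF OF THEOREM 5.1. Take $\theta_0=0$. Write $u(v)=\theta'v$, $y_\theta=L_\theta^{1/\nu}$ and $\xi=(\beta/\nu)W(Z)$. By (3.1), a stationary point satisfies $\mathbb P_n\min(y_\theta,\xi)\ge1$.

By Plancherel's theorem, the squared Hellinger distance between $g$ and its shift by $s$ is $\int(1-\cos s\omega)\,Q(d\omega)$ for an absolutely continuous probability measure $Q$. It is therefore at least $c\min(s^2,1)$, and so

$$E\min\{u(V)^2,1\}\le Ch^2(\theta). \tag{5.1}$$

Since $\log g$ is Lipschitz, there is $K_0\ge1$ such that $y_\theta>K_0$ implies $|u(V)|>2$.

Fix $q=2^{-j}\le1$ with $\lambda=q/r\ge1$. Put $K=K_0\lambda^{1/(2\nu)}$ and $\delta=(\nu-1)/(2\nu)$. With $R$ running over $K,2K,4K,\ldots$, we have
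$$\min(y_\theta,\xi)\le\min(y_\theta,K)+\sum_RR\,1\{\xi>R,\ |u(V)|>2\}.$$
By (3.2), a stationary point with $q/2<h^2\le q$ forces $S_1+S_2\ge cq$, where
$$S_1=\sup_{h^2\le q}|(\mathbb P_n-P_0)\min(y_\theta,K)|,$$
$$S_2=\sum_R\frac Rn\sup_{h^2\le q}\#\{i:\xi_i>R,\ |u(V_i)|>2\}.$$
We show that both have expectation at most $Cq\lambda^{-\delta}$.

For $S_1$ we use the standard maximal inequality (Giné and Guillou, 2001, Proposition 2.1). If a class of functions bounded by 1 has VC-subgraph dimension $O(p)$ and second moments at most $q\le1$, then
$$E\sup|\mathbb P_n-P_0|\le C(\sqrt{q\Delta}+\Delta),\qquad\Delta=(p/n)\log(e/q).$$
Since $g$ is unimodal, $y_\theta>s$ means that $\theta'v$ lies in an interval not depending on $\theta$. The subgraph dimension of $\{\min(y_\theta,K)\}$ is thus $O(p)$. Also $|\min(y_\theta,K)-1|\le3K\min\{1,|L_\theta^{1/2}-1|\}$, and $\Delta\le r$ because $q\ge p/n$. Hence
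$$ES_1\le CK\sqrt{qr}\le Cq\lambda^{-\delta}.$$

For $S_2$, the set of indices with $\xi_i>R$ is independent of the design and has mean size at most $CnR^{-\nu}$, by (2.1). Define $R_1\ge1$ by
$$R_1^\nu=\frac{n\pi^2}{pq}=\min\Big\{\frac n{pq},\ npq\Big\}.$$
In view of (5.1), we may apply Lemma 5.1, using its first bound for $R>R_1$ and its second for $R\le R_1$. Since $\pi R_1^{-\nu/2}=\sqrt{pq/n}$, we obtain

$$ES_2\le CqK^{1-\nu}+C\sqrt{\frac{pq}n}\Big\{R_1^{1-\nu/2}+\sum_{R\le R_1}R^{1-\nu/2}\log^{1/2}(eR_1/R)\Big\}. \tag{5.2}$$

The first term is at most $Cq\lambda^{-\delta}$. If $\nu\ge2$, the bound $R_1^\nu\le(n/p)^2$ shows that the second is at most $C\sqrt{qr}=Cq\lambda^{-1/2}$.

If $\nu<2$, the expression in braces is at most $CR_1^{1-\nu/2}$. The two entries in the minimum defining $R_1$ then bound the second term of (5.2) by each of
$$Cq\Big[\frac{(p/n)^{\nu-1}}q\Big]^{1/\nu}\qquad\text{and}\qquad Cq\Big[\frac{p^{1/(\nu-1)}}{nq}\Big]^{1-1/\nu}.$$
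At least one bracket is at most $1/\lambda$, and both exponents exceed $\delta$. So $ES_2\le Cq\lambda^{-\delta}$ in all cases.

By Markov's inequality, the shell $q/2<h^2\le q$ contains a stationary point with probability at most $C\lambda^{-\delta}$. Summing over dyadic $q>Ar$ completes the proof. □

PROOF OF THEOREM 5.2. Let $k=\min\{n/p,\ p^{1/(\nu-1)}\}$. Then $k\ge1$, $pk^{1-\nu}\ge1$ and $r_0=pk^{2-\nu}/n$. Let $V$ equal each coordinate vector with probability $k/n$, and let $V=0$ otherwise. Take $\theta_0=0$. The log likelihood splits into $p$ location problems, with sample sizes $m_j$.

Put $\Sigma=\sum_jm_j1\{m_j\le4k\}$. By Markov's inequality,
$$E\Sigma=pk\,P\{\mathrm{Bin}(n-1,k/n)\le4k-1\}\ge2pk/3.$$
Since $\Sigma\le4pk$, we have $P\{\Sigma\ge pk/3\}\ge1/12$.

Call group $j$ bad if $1\le m_j\le4k$ and the event of Lemma 3.1 occurs in it. Given a design with $\Sigma\ge pk/3$, the number of bad groups is a sum of independent indicators with mean at least $cpk^{1-\nu}\ge c$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$.

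Choose the local maximum of Lemma 3.1 in each bad group, and a global maximum in every other group. The result is a local maximum of the full likelihood. Each bad group contributes at least $ck/n$ to $h^2$, so $h^2\ge cpk^{2-\nu}/n=cr_0$. □

## 6. Conclusion

Wang's two information inequalities are cases of one inequality. It rests on the convexity of the reciprocal of the likelihood of a single observation, and it extends as far as the Cauchy link. For links of higher order, the slope of the log likelihood toward the truth has a single integrable lower bound. This is why every stationary point is then consistent under Assumption 1.

We have not characterized the individual links for which (1.1) holds, and we do not know whether the logarithms in Theorem 5.1 are needed.

## References

BARLOW, R. E. and VAN ZWET, W. R. (1970). Asymptotic properties of isotonic estimators for the generalized failure rate function. Part I. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.). Cambridge Univ. Press.

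BORELL, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* **6** 111–136.

CHAFAÏ, D. and CONCORDET, D. (2007). On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference* **137** 2774–2783.

CLARKSON, K. L., WANG, R. and WOODRUFF, D. P. (2019). Dimensionality reduction for Tukey regression. *Proc. 36th Internat. Conf. Machine Learning.*

GINÉ, E. and GUILLOU, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 503–522.

HOTHORN, T., MÖST, L. and BÜHLMANN, P. (2018). Most likely transformations. *Scand. J. Statist.* **45** 110–134.

LOH, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45** 866–896.

MCCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

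MEI, S., BAI, Y. and MONTANARI, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

OHTA, S. (2016). $(K,N)$-convexity and the curvature-dimension condition for negative $N$. *J. Geom. Anal.* **26** 2067–2096.

PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

PRATT, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* **76** 103–106.

REEDS, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* **13** 775–784.

SLUD, E. V. and VONTA, F. (2004). Consistency of the NPML estimator in the right-censored transformation model. *Scand. J. Statist.* **31** 21–41.

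VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.

$L^q$-log-Sobolev and $L^q$-Poincaré inequalities via $\beta$-concentration. Preprint, arXiv:2612.50879.
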